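# Improving on Exhaustive Search in Feature Decomposition: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature decomposition divides $n$ attributes into disjoint subsets, trains a classifier on each, and combines the classifiers by the Naive Bayes rule. There are $n^{(1-o(1))n}$ decompositions. This paper asks how much of that search can be avoided in two-class problems.

For every fixed $\gamma>0$, we find a decomposition with error within $\gamma$ of the optimum in randomized time $n^{(1-\Omega(\gamma/\log(2/\gamma)))n}$, up to polynomial factors. If a nearly perfect decomposition exists, we find one that beats random guessing in about the square root of the exhaustive time. Neither saving is available to a search that sees only error estimates of inverse-polynomial tolerance. Under the randomized Exponential Time Hypothesis the second task needs time $n^{\Omega(n)}$. Under its strong form, additive accuracy $n^{-2}$ needs time $n^{(1-o(1))n}$. The lower bounds are proved for fully grown oblivious trees with Laplace-corrected leaves, binary attributes and independent samples of polynomial size.

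## 1 Introduction and Motivation

Maimon and Rokach [22] proposed feature decomposition as a remedy for high dimensionality. One model on many attributes has too many parameters to estimate, whereas several small models can each be estimated well. They posed the problem of finding the decomposition whose Naive Bayes combination has the least generalization error. They approached it with a greedy procedure, DOT, and left other search methods for further study.

The search space is much larger than that of feature selection, which has $2^n$ candidates. This alone does not make the problem harder. A criterion that is a sum over the subsets, such as likelihood, can be optimized over all decompositions in $3^n$ steps by dynamic programming. Classification error is not such a sum.

We prove the following for two classes. Algorithms and complexity hypotheses are randomized, and polynomial factors are omitted.

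- Every fixed additive accuracy $\gamma$ can be reached in time $n^{(1-\Omega(\gamma/\log(2/\gamma)))n}$. Moreover, for every $\beta>0$ there is $\varepsilon>0$ such that, if the optimal error is at most $\varepsilon$, then error $1/2-\varepsilon$ can be reached in time $n^{(1/2+\beta)n}$ (Theorem 1).
- Fix $c\ge1$ and suppose that the optimal error is at most $n^{-c}$. A search that sees only error estimates of tolerance $n^{-c}$ needs $n^{(1-o(1))n}$ of them, in the worst case, to get below error $1/2-n^{-c}$. This bound is unconditional. Under the Exponential Time Hypothesis (ETH), every algorithm needs time $n^{\Omega(n)}$ for the same task (Theorem 3).
- Under the Strong Exponential Time Hypothesis (SETH), additive accuracy $n^{-2}$ needs time $n^{(1-o(1))n}$. Under the gap version of SETH, the saving in the exponent must tend to zero with $\gamma$ (Theorem 4).

The algorithms work with any polynomial-time inducer. The lower bounds concern one inducer, the fully grown oblivious tree with Laplace-corrected leaves. They place no limit on the number or size of the subsets. The training set is drawn independently from the distribution on which error is measured, and its size is a polynomial of high degree, which we have not optimized.

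After discussing earlier work, we proceed in three steps. Sections 3 and 4 define the problem, Sections 5 and 6 give the algorithms, and Sections 7 and 8 prove the lower bounds.

## 2 Approaches to the Search for a Decomposition

Kononenko [20] and Pazzani [24] extended Naive Bayes by joining attributes greedily. Rokach and Maimon [26] developed further searches for decompositions, and Rokach [25] used a genetic algorithm. These methods are heuristics. We know of no earlier algorithm that guarantees near-optimal error with a smaller exponent than exhaustive search, and of no earlier superexponential lower bound for this problem.

Cover and Van Campenhout [6] showed that the Bayes errors of feature subsets can occur in any order consistent with inclusion. Arguments about single subsets, however, cannot force more than $2^n$ evaluations. Chickering [4] proved that learning a Bayesian network is NP-complete under a score that can be optimized in single-exponential time.

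Feldman et al. [8] and Guruswami and Raghavendra [9] proved that it is hard to beat random guessing with a halfspace, even when a nearly perfect halfspace exists. Their use of linear equations as threshold tests reappears in Section 8. In their setting the learner chooses the weights. Here the weights are frequencies in the training set, and most of our work goes into controlling them for all subsets at once.

Lokshtanov et al. [21] and Cygan et al. [7] obtained superexponential bounds from ETH by packing logarithmically many variables into each choice. Gutin and Wahlström [10] obtained a tight bound of this kind from SETH for workflow satisfiability. We use the same packing.

Our algorithms list two halves of a solution separately, as Horowitz and Sahni [12] did. The closest work is that of Impagliazzo et al. [13, 15] and Chan [3]. They divide two lists of vectors at quantiles and find, in subquadratic time for logarithmic dimension, a pair in which one vector exceeds the other in *every* coordinate. We need a pair for which the *number* of such coordinates is nearly maximal. Matoušek [23] computes this number for all pairs, which takes at least quadratic time. Our random splits borrow from locality-sensitive hashing [17] and its data-dependent form [2].

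## 3 Notation

We use the following symbols.

- $A$ is a set of $n$ attributes, $x$ is an instance, and $y\in\{-1,+1\}$ is its class. The restriction of $x$ to $G\subseteq A$ is $x_G$.
- $D$ is a distribution of labeled instances, and $S$ consists of $m$ independent records from $D$. Marginals are written $D(x_G,y)$, and similarly for other measures.
- $Z=\{G_1,\dots,G_\omega\}$ is a *decomposition*: a family of disjoint nonempty subsets of $A$, which need not cover $A$. There are at most $(n+1)^n$ decompositions.
- $\lambda_G(x)$ is the estimated log-odds of class $+1$ given $x_G$. In particular, $\lambda_\emptyset$ is the estimated prior log-odds.
- $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The expression $a\pm b$ denotes a number within $b$ of $a$.
- $O^*$ hides factors polynomial in the input length and constants that depend on fixed parameters.

## 4 The Problem Formulation

In logarithmic form, the Naive Bayes combination of [22] predicts $+1$ exactly when

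$$\Lambda_Z(x)=\lambda_\emptyset+\sum_{G\in Z}\bigl(\lambda_G(x)-\lambda_\emptyset\bigr)>0. \tag{1}$$

Let $\operatorname{err}(Z)$ be its error under $D$, and let $\operatorname{opt}=\min_Z\operatorname{err}(Z)$. Both depend on $S$.

The fully grown oblivious tree on $G$ has one leaf for each value of $x_G$. Let $m_G(x,y)$ count the training records of class $y$ in the leaf of $x$. The Laplace correction gives

$$\lambda_G(x)=\ln\frac{m_G(x,+1)+1}{m_G(x,-1)+1}. \tag{2}$$

The computational problem is the following.

*Given $S$, and given $D$ as a list of labeled instances with rational probabilities, find a decomposition whose error is close to* $\operatorname{opt}$.

An algorithm *achieves* a guarantee if, for every $D$ and $m$, the guarantee holds with probability at least $2/3$ over $S$ and its own coins. Supplying $D$ only strengthens the lower bounds. Our algorithms merely draw records from it.

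A *wrapper of tolerance $t$* receives only $n$ and $m$. It may adaptively query decompositions $Z$, and each query returns a number within $t$ of $\operatorname{err}(Z)$. Its guarantee must hold for all such answers. This idealizes a search guided by accuracy estimates [19], with tolerance treated as in the statistical query model [18].

We use three hypotheses about bounded-error algorithms for formulas with $\nu$ variables.

- *ETH* [14]: for some $\beta>0$, 3-SAT cannot be solved in time $O^*(2^{\beta\nu})$.
- *SETH* [14]: for every $\beta>0$ there is $k$ such that $k$-SAT cannot be solved in time $O^*(2^{(1-\beta)\nu})$.
- *Gap-SETH* (see [1]): for every $\beta>0$ there are $k$ and $\zeta>0$ such that time $O^*(2^{(1-\beta)\nu})$ does not suffice to distinguish satisfiable $k$-CNF formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses.

We also use the sparsification lemma [16]. For fixed $k$ and $\beta>0$, it rewrites a $k$-CNF formula in time $O^*(2^{\beta\nu})$ as a disjunction of at most $2^{\beta\nu}$ formulas in $k$-CNF on the same variables, each with $O(\nu)$ clauses.

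## 5 Comparing Two Lists of Vectors

Let $F$ and $X$ be lists of at most $M$ vectors in $\mathbb R^d$, with all entries in each coordinate distinct. A pair $(f,g)\in F\times X$ *wins* coordinate $i$ if $f_i>g_i$. Its *score* is the fraction of coordinates that it wins. Fix a pair $(f^*,g^*)$ of maximum score $\tau^*$. Running times in this section omit factors polynomial in $d$ and $\log M$.

**Lemma 1.** *Fix $0<\gamma\le1$ and let $K=\lceil4/\gamma\rceil$. A pair of score at least $\tau^*-\gamma$ can be found with probability at least $0.9$ in time $O(M^{2-\gamma/(4\ln K)})$.*

*Proof.* Pad the lists with copies until both have length $K^j\le KM$. Put $J=\lceil(1-\gamma/2)K^2\rceil$, so that

$$K\le J\le(1-\gamma/4)K^2\le K^{2-\gamma/(4\ln K)}.$$

A recursive call receives sublists $F',X'$ of equal length. By sorting each coordinate, it computes the average score of every $f\in F'$ against $X'$. It takes the best such $f$, finds its best partner in $X'$, and records the pair. The recorded score is at least the average score $\bar\tau$ over $F'\times X'$.

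If the length exceeds 1, then for each coordinate $i$ the call cuts both sublists, sorted by that coordinate, into $K$ equal consecutive groups. A product of two groups is a *cell* of coordinate $i$. The cell is *live* if one of its pairs wins $i$. If live cells exist, the call draws $J$ of them independently and uniformly from all coordinates together, and recurses on each.

A cell of coordinate $i$ is *mixed* if some but not all of its pairs win $i$. If cell $(p,q)$ is live, then all pairs win in the cells $(p+t,q-t)$ with $t\ge1$. Hence each value of $p+q$ has at most one mixed cell, and each coordinate has fewer than $2K$. At most $\bar\tau K^2d$ cells consist entirely of winning pairs. So there are at most $(\bar\tau+2/K)K^2d$ live cells.

Suppose that the call contains $(f^*,g^*)$. If $\bar\tau\ge\tau^*-\gamma$, the recorded pair is good enough. Otherwise the number of live cells is at most

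$$(\tau^*-\gamma/2)K^2d\le\tau^*Jd.$$

At least $\tau^*d$ of them contain $(f^*,g^*)$, so each draw retains this pair with probability at least $1/J$.

Let $p_j$ be the least success probability of a call of length $K^j$ that contains the pair. Then $p_0=1$ and

$$p_j\ge1-(1-p_{j-1}/J)^J\ge1-e^{-p_{j-1}}\ge\frac{p_{j-1}}{1+p_{j-1}}.$$

Thus $p_j\ge1/(j+1)$, and $O(j+1)$ repetitions suffice. At depth $t$ there are at most $J^t$ calls of length $K^{j-t}$, so each depth costs $O(J^j)$. ∎

When $\tau^*$ is close to 1 and we ask only for a score above $1/2$, the time becomes almost linear.

**Lemma 2.** *For every $\beta>0$ there are $\varepsilon>0$ and an algorithm that always stops in time $O(M^{1+2\beta})$ and has the following property. If $\tau^*\ge1-\varepsilon$, it finds a pair of score at least $1/2+\varepsilon$ with probability at least $0.9$.*

*Proof.* Choose $0<\theta\le1/12$ such that

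$$\theta^\beta+(3/4)^\beta\le1,\qquad 1-6\theta\ge(3/4)^\beta,$$

and put $\varepsilon=\theta^2/4$. A recursive call receives nonempty sublists $F',X'$. Let $k=|X'|$. If $k\le1/\varepsilon$, the call examines all pairs. Otherwise, for every $z$ in either sublist, it computes

$$r_i(z)=|\{g\in X':g_i<z_i\}|,\qquad \mu(z)=\frac1{dk}\sum_i r_i(z).$$

For $f\in F'$, the number $\mu(f)$ is its average score against $X'$. If some $\mu(f)\ge1/2+\varepsilon$, a scan of $X'$ gives the required pair. If not, call $g\in X'$ *high* when $\mu(g)>1/2+2\varepsilon$, and *low* when $\mu(g)<1/2-\theta$. There are two cases.

- If at least $\varepsilon k$ vectors are high, delete them and recurse.
- Otherwise, recurse on $F'$ and the low vectors. In addition, choose a uniform coordinate $i$ and a uniform integer $j\in[k/4,3k/4]$. Divide both sublists according to whether $r_i(z)<j$, and recurse on each side.

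In the second case, let $\xi$ be the fraction of low vectors. Averaging $\mu$ over $X'$ gives

$$\tfrac12-\varepsilon\le\tfrac{k-1}{2k}\le\tfrac12+2\varepsilon-\xi\theta+\varepsilon,$$

so $\xi\le\theta$. Each vector therefore enters at most two children, whose second lists have lengths at most $\theta k$ and $3k/4$. By induction and the choice of $\theta$, the calls that contain a given vector form a tree with at most $M^\beta$ leaves. The depth is $O(\varepsilon^{-1}\log M)$, and the cost of a call is linear in the lengths of its lists. One run thus takes time $O(M^{1+\beta})$.

Now assume $\tau^*\ge1-\varepsilon$. We show by induction on $k$ that a call containing $(f^*,g^*)$ succeeds with probability at least $k^{-\beta}$. Suppose that it does not succeed immediately.

We have $r_i(f^*)\ge r_i(g^*)$ in all but $\varepsilon d$ coordinates. Hence $\mu(g^*)\le\mu(f^*)+\varepsilon<1/2+2\varepsilon$, so $g^*$ is not high, and the pair survives the first case. In the second case it survives if $g^*$ is low. If $g^*$ is not low, then

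$$\frac1{dk}\sum_i|r_i(f^*)-r_i(g^*)|\le\mu(f^*)-\mu(g^*)+2\varepsilon\le\theta+3\varepsilon\le2\theta.$$

There are at least $k/3$ choices of $j$, so the random division separates the pair with probability at most $6\theta$. The success probability is then at least $(1-6\theta)(3k/4)^{-\beta}\ge k^{-\beta}$. Repeating the run $O(M^\beta)$ times proves the lemma. ∎

## 6 The Split Search Algorithm

Although the error is not a sum over the subsets, the quantity (1) is such a sum on every record. This lets us reduce the search to the problem of Section 5.

**Theorem 1.** *Consider any polynomial-time inducer that outputs positive rational class probabilities.*

*(a) For every fixed $0<\gamma\le1$, error at most $\operatorname{opt}+\gamma$ can be achieved in time*

$$O^*\Bigl(n^{\left(1-\frac{\gamma}{17\ln\lceil8/\gamma\rceil}\right)n}\Bigr).$$

*(b) For every $\beta>0$ there is $\varepsilon>0$ such that, whenever $\operatorname{opt}\le\varepsilon$, error at most $1/2-\varepsilon$ can be achieved in time $O^*(n^{(1/2+\beta)n})$.*

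*Proof.* Run the inducer once on each subset of $A$. Draw $d=O(t^{-2}n\log(n+1))$ validation records $(x^i,y_i)$ from $D$, where the constant $t$ is chosen below. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every decomposition has validation error within $t$ of its true error.

Every decomposition can be written as $Z_1\cup\{G_0\}\cup Z_2$, where $Z_1$ and $Z_2$ each cover at most $n/2$ attributes. To see this, order its subsets, let $Z_1$ be the longest initial segment covering at most $n/2$ attributes, and let $G_0$ be the next subset. If there is none, take $G_0=\emptyset$, which contributes zero to (1).

Enumerate the $4^n$ choices of disjoint sets $A_1,G_0,A_2$, and keep those with $|A_1|,|A_2|\le n/2$. For each choice, form a list $F$ indexed by the partitions $Z_1$ of $A_1$ and a list $X$ indexed by the partitions $Z_2$ of $A_2$. Their entries are

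$$f_i=y_i\Lambda_{Z_1\cup\{G_0\}}(x^i),\qquad g_i=-y_i\sum_{G\in Z_2}\bigl(\lambda_G(x^i)-\lambda_\emptyset\bigr).$$

Both lists have length at most $M=n^{n/2}$. The combined decomposition classifies record $i$ correctly exactly when $f_i>g_i$, or when $f_i=g_i$ and $y_i=-1$.

The entries are logarithms of rationals, so they can be compared exactly. Replace the entries of each coordinate by distinct ranks, resolving ties between the lists in favor of $F$ if $y_i=-1$ and in favor of $X$ otherwise. The score of a pair is now its validation accuracy.

For (a), take $t=\gamma/4$ and apply Lemma 1 with $\gamma/2$. For (b), apply Lemma 2 with $\beta/2$, let $\varepsilon'$ be its constant, and take $t=\varepsilon=\varepsilon'/2$. In both cases return the pair of best score over all choices of $A_1,G_0,A_2$.

Only the choice belonging to one optimal decomposition has to succeed, so the guarantee holds with probability at least $0.8$. The stated running times follow because $4^n=n^{o(n)}$. ∎

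## 7 Distributions with Prescribed Decomposition Errors

From now on the attributes are binary and the inducer is (2).

A *test system* consists of integers $N,r,\ell\ge1$ and $\rho\ge0$, together with integer weights $w_s(b,a)$ for $s\in\{0,1\}^\ell$, $b\in[N]$ and $a\in[r]$. An assignment $\alpha:[N]\to[r]$ *fails* test $s$ if

$$\Bigl|\sum_b w_s(b,\alpha(b))\Bigr|>\rho.$$

Let $\operatorname{fail}(\alpha)$ be the fraction of tests that it fails.

We construct a distribution whose decomposition errors reproduce these fractions. Almost all of its mass hides the class from every subset that can be estimated reliably. A small remainder then dictates the log-odds of those subsets. All other subsets are shown to be useless.

Let $Q$ be a power of two that is at least $N$, $r$, $2^\ell$, $\rho$, every $|w_s(b,a)|$, and a sufficiently large absolute constant. Asymptotic notation in this section refers to $Q\to\infty$ and has absolute constants. Put

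$$h=800\log Q,\qquad m=2^{3h/2}=Q^{1200},\qquad \kappa=2^{-h/32}=Q^{-25},\qquad \delta=Q^{-21},\qquad L=Q^4.$$

**The attributes.** There are three words, $s\in\{0,1\}^\ell$ and $u,v\in\{0,1\}^h$, and $r+2$ *bundles* of attributes. Bundles $1,\dots,r$ carry $s$, bundle $r+1$ carries $u$, and bundle $r+2$ carries $v$. Bundle $j$ consists of:

- one copy of each bit of its word;
- a *check* $\chi_j$, equal to the parity of that word;
- a *leader* $\phi_j$.

There are also $N$ *selectors* $\sigma_1,\dots,\sigma_N$. Leaders and selectors are called *flags*. In total,

$$n=N+r(\ell+2)+2(h+2)\le Q^2. \tag{3}$$

An instance is *regular* if it arises from some $s,u,v$ in this way and all its flags are zero. The regular instances form a linear space over $\mathbb F_2$. Let $R$ be the uniform distribution on it.

A subset of attributes is *light* if it contains at most $5h/4$ of the $2h$ bits of $u$ and $v$. Otherwise it is *heavy*.

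**The main part.** Choose $H:\{0,1\}^h\to\{0,\dots,Q-1\}$ uniformly among the maps whose fibers all have size $2^h/Q$. Define

$$P(x,y)=\frac Q2\,R(x)\,\mathbf 1\bigl[H(u)-H(v)\equiv y\pmod Q\bigr].$$

Under $P$, the variables $s,v,y$ are independent and uniform, and $u$ is uniform on the fiber that they determine. The symmetric statement holds for $v$.

**The remainder.** A *term* $(T,w)$ consists of a set $T$ of at most two attributes and an integer-valued function $w$ on regular instances. We use the terms of Table 1.

**Table 1.** The terms of the construction

| $T$ | $w$ | Range |
|---|---|---|
| $\{\phi_a,\sigma_b\}$ | $L+2w_s(b,a)$ | $a\in[r],\ b\in[N]$ |
| $\{\phi_{r+1}\}$ | $(2\rho+1)H(u)$ | |
| $\{\phi_{r+2}\}$ | $-(2\rho+1)H(v)$ | |
| $\{\phi_j,\chi_j\}$ | $L$ | $j\in[r+2]$ |
| $\{\phi_j,\phi_{j'}\}$ | $-LNr$ | $1\le j<j'\le r+2$ |
| $\emptyset$ | $-L(N+r+2)$ | |

Write $x\oplus U$ for $x$ with the attributes in $U$ complemented. For every term $(T,w)$, every regular $x$ and every $U\subseteq T$, put mass $|w(x)|R(x)$ on the instance $x\oplus U$ with class $(-1)^{|U|}\operatorname{sign}w(x)$. Call the resulting measure $C$. Its total mass satisfies

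$$\|C\|\le4\sum_{(T,w)}\max|w|\le Q^9. \tag{4}$$

Finally, put $\eta=\delta\|C\|\le Q^{-12}$ and

$$D=(1-\eta)P+\delta C.$$

The analysis takes four lemmas. The first is a counting argument of the kind used for two-source extractors [5].

**Lemma 3.** *With probability $1-o(1)$, the following hold for all $z\in\{0,\dots,Q-1\}$.*

*(a) If $B\subseteq\{0,1\}^h$ is defined by fixing the parity and at most $5h/8$ bits, then $|B\cap H^{-1}(z)|=(1/Q\pm\kappa)|B|$.*

*(b) Let $I,J$ partition $[h]$ with $|I|,|J|\le7h/8$, and let $f,g$ be real functions. If $B$ consists of the words $u$ of a given parity with $f(u_I)+g(u_J)>0$, then $|B\cap H^{-1}(z)|=|B|/Q\pm\kappa2^h$.*

*Proof.* For fixed nonempty $B$, the count is hypergeometric with mean $|B|/Q$. It deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/|B|)$ [11].

In (a) there are at most $2\cdot3^h$ sets, each of size at least $2^{3h/8-1}$. Each fails with probability at most $2\exp(-2^{5h/16})$.

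A set in (b) is determined by $I$, the parity, an ordering of the values of $u_I$, and a cut position in that ordering for each value of $u_J$. There are therefore $2^{O(h2^{7h/8})}$ such sets. Each fails with probability at most $2\exp(-2^{15h/16})$. A union bound over the sets and over $z$ finishes the proof. ∎

Fix an $H$ with these properties. For regular $x$ define

$$\Delta_G(x)=\frac{C(x_G,+1)-C(x_G,-1)}{R(x_G)}.$$

Say that $G$ *certifies* $j$ if it contains $\phi_j$ and $\chi_j$, and if on regular instances $\chi_j$ is a function of the other attributes of $G$.

**Lemma 4.** *For every $G$, every regular $x$ and both classes, $C(x_G,y)\le Q^9R(x_G)$. Moreover, $\Delta_G(x)$ is the sum of the following contributions of the terms $(T,w)$:*

- *zero, if $T\not\subseteq G$;*
- *$\mathbb E_R[w\mid x_G]$, if $T\subseteq G$ and $T$ contains only flags or is empty;*
- *for $T=\{\phi_j,\chi_j\}$, the value $L$ if $G$ certifies $j$, and zero otherwise.*

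*Proof.* The marginal of $R$ on $G$ is uniform on a linear space $V$ that contains $x_G$. Hence $R((x\oplus U)_G)\le R(x_G)$ for every $U$, and the first assertion follows from (4).

The contribution of a term is

$$\frac1{R(x_G)}\sum_{U\subseteq T}(-1)^{|U|}\sum_{\substack{x'\text{ regular}\\ x'_G=(x\oplus U)_G}}w(x')R(x').$$

If an attribute of $T$ lies outside $G$, the sets $U$ that differ only in this attribute cancel in pairs. So assume $T\subseteq G$. A set $U$ that contains a flag has an empty inner sum, which gives the second case.

In the third case only $U=\emptyset$ and $U=\{\chi_j\}$ remain. They cancel if $V$ contains the unit vector of $\chi_j$, and they give $L$ otherwise. That vector lies outside $V$ exactly when the other attributes of $G$ determine $\chi_j$. ∎

**Lemma 5.** *With probability $1-o(1)$ over $S$, every light $G$ and every regular $x$ satisfy*

$$\lambda_G(x)=2\delta\Delta_G(x)+O(Q^{-24}).$$

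*Proof.* A light subset contains at most $5h/8$ bits of one of $u,v$, say $u$. Each attribute depends on at most one word, so under $R$ the three words remain independent given $x_G$. The conditional law of $u$ is a mixture of uniform laws on sets from Lemma 3(a). Thus

$$\Pr\nolimits_R\bigl[H(u)-H(v)\equiv y\mid x_G\bigr]=1/Q\pm\kappa,$$

and consequently

$$D(x_G,y)=\frac{R(x_G)}2\Bigl(1-\eta+2\delta\frac{C(x_G,y)}{R(x_G)}+O(Q^{-24})\Bigr). \tag{5}$$

The value $x_G$ is determined by $s$, at most $5h/4$ further bits and two parities. Hence $R(x_G)\ge Q^{-1001}/4$, and $m_G(x,y)$ has mean at least $Q^{199}/16$.

By the Chernoff bound, this count has relative error above $\kappa$ with probability at most $2\exp(-Q^{149}/48)$. There are at most $2\cdot3^n$ counts, and $n\le Q^2$. So with probability $1-o(1)$ all of them satisfy

$$m_G(x,y)+1=mD(x_G,y)\bigl(1+O(\kappa)\bigr).$$

By Lemma 4, the bracket in (5) is $1+O(Q^{-12})$. Substitute in (2) and use $\ln(1+\xi)=\xi+O(\xi^2)$. The two occurrences of $\eta$ cancel, and the lemma follows. ∎

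Heavy subsets may have noisy leaves. The next lemma shows that no pattern of noise can help.

**Lemma 6.** *For every training set of size $m$, a decomposition that contains a heavy subset has error $1/2\pm1/Q$ under $P$.*

*Proof.* Let the heavy subset $G$ contain $t>5h/4$ bits of $u$ and $v$.

Suppose first that $t\le7h/4$. The word with fewer bits in $G$, say $u$, has between $h/4$ and $7h/8$ bits there. Let $I$ be their positions and $J=[h]\setminus I$.

Fix $s$, $v$ and the parity of $u$. Each bit of $u$ has only one copy and the subsets are disjoint, so (1) takes the form $f(u_I)+g(u_J)$. Hence, for fixed $s$ and $v$, the set $B$ of words $u$ classified as $+1$ is a disjoint union of two sets from Lemma 3(b).

Given $s,v,y$, the word $u$ is uniform on a fiber of $H$. The probability of predicting $+1$ is therefore $|B|/2^h\pm2Q\kappa$ for either class. Since $y$ is uniform and independent of $(s,v)$, the error is $1/2\pm2Q\kappa$.

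Now suppose that $t>7h/4$. Each leaf of $G$ has $P$-probability at most $Q2^{-7h/4}$, and at most $m$ leaves contain a training record. Thus $\lambda_G(x)=0$ except with probability $Q2^{-h/4}$. Replace $\lambda_G$ by zero and repeat the preceding argument, taking for $I$ any $h/2$ positions of $u$ that lie in $G$. Since $2Q\kappa+Q2^{-h/4}\le1/Q$, the lemma follows. ∎

Call $Z$ *proper* if three conditions hold:

- no two leaders share a subset;
- every $j\in[r+2]$ is certified by some subset;
- every selector shares a subset with one of $\phi_1,\dots,\phi_r$.

For proper $Z$, let $\alpha_Z(b)$ be the index of the leader that accompanies $\sigma_b$. For other $Z$, set $\alpha_Z\equiv1$. The map $Z\mapsto\alpha_Z$ depends on neither the weights nor $H$.

**Theorem 2.** *Given a test system and $Q$ as above, $D$ and $S$ can be generated in time $Q^{O(1)}$. With probability at least $0.99$, both of the following hold.*

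*(a) For every assignment $\alpha$, some decomposition has error $\operatorname{fail}(\alpha)/2\pm2/Q$.*

*(b) Every decomposition $Z$ has error $1/2\pm2/Q$ or error $\operatorname{fail}(\alpha_Z)/2\pm2/Q$.*

*Proof.* There are $Q^{O(1)}$ regular instances and terms, and all masses are dyadic rationals with $O(\log Q)$ bits. This gives the running time.

Assume the conclusions of Lemmas 3 and 5. Errors under $D$ and $P$ differ by at most $\eta\le1/Q$, so it suffices to find the errors under $P$ to within $1/Q$. Lemma 6 handles decompositions with a heavy subset. If all subsets of $Z$ are light, then for regular $x$, Lemma 5 and $n\le Q^2$ give

$$\Lambda_Z(x)=2\delta\bigl(\Gamma_Z(x)+O(1/Q)\bigr),\qquad \Gamma_Z=\Delta_\emptyset+\sum_{G\in Z}(\Delta_G-\Delta_\emptyset).$$

The prediction is therefore the sign of $\Gamma_Z(x)$ whenever $|\Gamma_Z(x)|\ge1$.

Let $k_1$ count the pairs $(\phi_a,\sigma_b)$ with $a\le r$ that share a subset. Let $k_2$ count the certified indices, and let $k_3$ count the pairs of leaders that share a subset. The term with $T=\emptyset$ is counted exactly once in $\Gamma_Z$. By Lemma 4,

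$$\Gamma_Z(x)=L\Psi+E(x),\qquad \Psi=k_1+k_2-Nrk_3-(N+r+2),$$

where $|E(x)|\le2NrQ+2(2\rho+1)Q\le L-1$.

If $k_3\ge1$, then $\Psi\le-N$, because $k_1\le Nr$ and $k_2\le r+2$. If $k_3=0$, then $k_1\le N$, so $\Psi\le0$, with equality exactly when $Z$ is proper. An improper $Z$ thus predicts $-1$ on every regular instance, and its error under $P$ is $1/2$.

Now let $Z$ be proper. The subset of $\phi_j$ contains $\chi_j$ and no other check, since every check lies with its own leader. Its other attributes are flags and copies of single bits. They determine the parity $\chi_j$, so they include a copy of every bit of the corresponding word. The conditional expectations in Lemma 4 are therefore exact, and

$$\Gamma_Z(x)=2\sum_b w_s(b,\alpha_Z(b))+(2\rho+1)\bigl(H(u)-H(v)\bigr). \tag{6}$$

Except with $P$-probability $1/Q$, we have $H(u)-H(v)=y$ as integers. In that event (6) is an odd integer. If $\alpha_Z$ passes test $s$, its sign is $y$. If $\alpha_Z$ fails the test, its sign is that of the first sum, which depends only on $s$. Since $s$ and $y$ are independent, the error under $P$ is $\operatorname{fail}(\alpha_Z)/2\pm1/Q$. This proves (b).

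For (a), take the bundles as subsets and add each $\sigma_b$ to bundle $\alpha(b)$. This decomposition is proper, its subsets are light, and its assignment is $\alpha$. ∎

Neither a single subset nor the decomposition into singletons is proper. So if some assignment passes every test, feature decomposition is almost perfect on $D$, while feature selection and plain Naive Bayes are almost useless.

## 8 Lower Bounds on the Search

To express a problem with $\nu$ Boolean unknowns as a test system, put

$$q=\lfloor\log(\nu/\log^3\nu)\rfloor,\qquad r=2^q,\qquad N=\lceil\nu/q\rceil.$$

Divide the unknowns into $N$ groups of $q$, filling the last group with dummies, and identify $[r]$ with the settings of a group. We always take $Q=\nu^{O(1)}$, so $\ell$ and $h$ are $O(\log\nu)$. By (3),

$$n=(1+o(1))\frac{\nu}{\log\nu},\qquad n^n=2^{(1+o(1))\nu}. \tag{7}$$

The input $(D,S)$ has polynomial length. The error of a returned decomposition can be computed exactly in polynomial time. Each reduction below is correct with probability at least $2/3-0.01$, which repetition amplifies.

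**Lemma 7.** *Fix $c\ge1$ and let $\nu$ be large. Consider at most $\nu$ linear equations in $z\in\{0,1\}^\nu$, whose coefficients and constant terms are integers of absolute value at most 3. In polynomial time one can generate $D$ and $S$ satisfying (7) such that, with probability at least $0.99$:*

- *if the system has a solution, then $\operatorname{opt}\le n^{-c}$;*
- *if $\alpha_Z$ does not encode a solution, then $\operatorname{err}(Z)=1/2\pm n^{-c}$.*

*The numbers $n,m$ and the map $Z\mapsto\alpha_Z$ depend only on $\nu$ and $c$.*

*Proof.* Write the equations as $e_j(z)=0$ for $j=1,2,\dots$. Take the least $\ell$ with $2^\ell\ge\nu^{c+1}$, and the least prime $p>\max(2^\ell,3\nu+3)$. Regard $s$ as an integer below $2^\ell$, and let test $s$ be the integer equation

$$\sum_j\bigl(s^{j-1}\bmod p\bigr)\,e_j(z)=0.$$

The left side is affine in $z$, so it is a sum of polynomially bounded functions of the groups. This is a test system with $\rho=0$.

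A solution passes every test. For any other $z$, the left side reduces modulo $p$ to a nonzero polynomial in $s$ of degree less than $\nu$. Such a $z$ passes at most a fraction $\nu^{-c}$ of the tests. Apply Theorem 2 with a polynomially bounded $Q\ge4\nu^c$ that is admissible for all these systems, and use $n\le\nu$. ∎

**Theorem 3.** *Use the inducer (2) and binary attributes. For fixed $c\ge1$, consider the task of achieving error below $1/2-n^{-c}$ whenever $\operatorname{opt}\le n^{-c}$.*

*(a) For every $\beta>0$, no wrapper of tolerance $n^{-c}$ performs this task with $O^*(n^{(1-\beta)n})$ queries.*

*(b) Under ETH there is $\beta_0>0$, independent of $c$, such that no algorithm performs it in time $O^*(n^{\beta_0n})$.*

*Proof.* (a) Choose $z^*\in\{0,1\}^\nu$ uniformly and apply Lemma 7 to the system $z=z^*$. When the conclusions of the lemma hold, $1/2$ is a valid answer to every query that does not encode $z^*$, and a successful output must encode $z^*$.

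Fix the coins of a wrapper that makes at most $t$ queries, and run it with all answers equal to $1/2$. Its queries and its output encode at most $t+1$ strings. If $z^*$ is not among them, the actual run is the same and fails. The success probability is thus at most $0.01+(t+1)2^{-\nu}$. By (7), reaching $2/3$ requires $t\ge n^{(1-o(1))n}$.

(b) Given a 3-CNF formula, introduce two new Boolean unknowns $z',z''$ for each clause, and require the sum of its literals to equal $1+z'+z''$. The system is solvable exactly when the formula is satisfiable.

By sparsification we may assume that the number $\nu$ of unknowns is linear in the number of original variables. ETH therefore gives $\beta_1>0$ such that these systems cannot be decided in time $O^*(2^{\beta_1\nu})$.

By Lemma 7, an algorithm for the task decides them: we accept if its output has error below $1/2-n^{-c}$. By (7), we may take $\beta_0=\beta_1/2$. ∎

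Both algorithms of Theorem 1 perform this task for large $n$, the first with any $\gamma<1/2$. Thus examining the individual summands of (1) saves a factor $n^{(1/2-o(1))n}$ over every wrapper of inverse-polynomial tolerance. The last theorem shows that the saving in the exponent disappears as the required accuracy increases.

**Theorem 4.** *Use the inducer (2) and binary attributes, and fix $\beta>0$.*

*(a) Under SETH, for every fixed $c\ge0$, no algorithm achieves error at most $n^c\operatorname{opt}+n^{-2}$ in time $O^*(n^{(1-\beta)n})$.*

*(b) Under Gap-SETH there is $\gamma>0$ such that no algorithm achieves error at most $\operatorname{opt}+\gamma$ in that time.*

*Proof.* Take a $k$-CNF formula with $\nu$ variables and $t\ge2$ clauses, where $t=\nu^{O(1)}$. Choose $\ell$ with $t\le2^\ell<2t$, and assign a clause to each $s$ so that every clause is used. Let $w_s(b,a)=0$ if setting $a$ of group $b$ makes some literal of that clause true, and let $w_s(b,a)=1$ otherwise. Put $\rho=N-1$. An assignment fails a test exactly when it violates its clause.

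Apply Theorem 2. If the formula is satisfiable, then $\operatorname{opt}\le2/Q$. If every assignment violates at least a fraction $\zeta$ of the clauses, then

$$\operatorname{opt}\ge\zeta/4-2/Q. \tag{8}$$

(a) Suppose that $t=O(\nu)$, and take $Q\ge2\nu^{c+2}$. On a satisfiable formula the assumed algorithm returns error at most $2n^{-2}$. On an unsatisfiable formula, (8) with $\zeta=1/t$ gives

$$\operatorname{opt}=\Omega\bigl(1/(n\log n)\bigr)>2n^{-2}.$$

By (7), we can decide such formulas in time $2^{(1-\beta+o(1))\nu}$. Sparsification with parameter $\beta/2$ then solves $k$-SAT in time $O^*(2^{(1-\beta/3)\nu})$ for every $k$, contrary to SETH.

(b) Take the $k$ and $\zeta$ that Gap-SETH provides for $\beta/2$, and put $\gamma=\zeta/5$. For large $Q$ we have $2/Q+\gamma<\zeta/4-2/Q$. The assumed algorithm would therefore distinguish the two kinds of formula in time $2^{(1-\beta+o(1))\nu}$, which is a contradiction. ∎

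## 9 Summary and Future Work

For two classes, every fixed additive accuracy can be reached with a smaller exponent than exhaustive search. When a nearly perfect decomposition exists, about half the exponent suffices to beat random guessing. For fully grown oblivious trees with Laplace-corrected leaves, neither improvement is available to a wrapper of inverse-polynomial tolerance. For the same inducer, under SETH, exhaustive search has the optimal exponent for finding the best decomposition, although the best single subset can be found in time $O^*(2^n)$.

Several questions remain open:

- For the task of Theorem 3, the best exponent lies between $\beta_0$ (under ETH) and $1/2$. We have not determined it.
- Our lower bound for fixed additive accuracy uses Gap-SETH. We do not know whether SETH suffices.
- The lower bounds do not cover trees whose growth is stopped by significance tests, as in DOT, or training sets of nearly linear size.

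## References

1. Aggarwal, D., Bennett, H., Golovnev, A., and Stephens-Davidowitz, N., Fine-grained hardness of CVP(P): Everything that we can prove (and nothing else). SODA, 2021.
2. Andoni, A., and Razenshteyn, I., Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.
3. Chan, T. M., Speeding up the Four Russians algorithm by about one more logarithmic factor. SODA, 2015.
4. Chickering, D. M., Learning Bayesian networks is NP-complete. In Learning from Data: Artificial Intelligence and Statistics V, Springer, 1996.
5. Chor, B., and Goldreich, O., Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing, 17(2), 1988.
6. Cover, T. M., and Van Campenhout, J. M., On the possible orderings in the measurement selection problem. IEEE Transactions on Systems, Man, and Cybernetics, 7(9), 1977.
7. Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., and Socała, A., Tight lower bounds on graph embedding problems. arXiv:1602.05016, 2016.
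8. Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K., On agnostic learning of parities, monomials, and halfspaces. SIAM Journal on Computing, 39(2), 2009.
9. Guruswami, V., and Raghavendra, P., Hardness of learning halfspaces with noise. SIAM Journal on Computing, 39(2), 2009.
10. Gutin, G., and Wahlström, M., Tight lower bounds for the workflow satisfiability problem based on the Strong Exponential Time Hypothesis. arXiv:1508.06829, 2015.
11. Hoeffding, W., Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58, 1963.
12. Horowitz, E., and Sahni, S., Computing partitions with applications to the knapsack problem. Journal of the ACM, 21(2), 1974.
13. Impagliazzo, R., Lovett, S., Paturi, R., and Schneider, S., 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512, 2014.
14. Impagliazzo, R., and Paturi, R., On the complexity of k-SAT. Journal of Computer and System Sciences, 62(2), 2001.
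15. Impagliazzo, R., Paturi, R., and Schneider, S., A satisfiability algorithm for sparse depth two threshold circuits. FOCS, 2013.
16. Impagliazzo, R., Paturi, R., and Zane, F., Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 63(4), 2001.
17. Indyk, P., and Motwani, R., Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC, 1998.
18. Kearns, M., Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 45(6), 1998.
19. Kohavi, R., and John, G. H., Wrappers for feature subset selection. Artificial Intelligence, 97, 1997.
20. Kononenko, I., Semi-naive Bayesian classifier. European Working Session on Learning, 1991.
21. Lokshtanov, D., Marx, D., and Saurabh, S., Slightly superexponential parameterized problems. SIAM Journal on Computing, 47(3), 2018.
22. Maimon, O., and Rokach, L., Improving supervised learning by feature decomposition. Foundations of Information and Knowledge Systems, Springer, 2002.
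23. Matoušek, J., Computing dominances in $E^n$. Information Processing Letters, 38(5), 1991.
24. Pazzani, M. J., Searching for dependencies in Bayesian classifiers. In Learning from Data: Artificial Intelligence and Statistics V, Springer, 1996.
25. Rokach, L., Genetic algorithm-based feature set partitioning for classification problems. Pattern Recognition, 41(5): 1676–1700, 2008.
26. Rokach, L., and Maimon, O., Feature set decomposition for decision trees. Intelligent Data Analysis, 9(2): 131–158, 2005.
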